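# Dropout Capacity of Deep Neural Networks: From One Mask to All Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dropout trains a network on a few random masks per example, and is meant to imitate the average over all masks. We determine how the complexity of a deep ReLU network depends on this averaging, with matching upper and lower bounds and no constraint on the weights. Let $V$ be the VC dimension without dropout and $\lambda$ the probability that a weight survives. With $n$ examples and $T$ masks per example, the worst-case Rademacher complexity has order $\sqrt{(\lambda+1/T)V/n}$. Thus one mask gives no reduction, and no number of masks gives a reduction that grows with depth. The average over all masks, however, is more complex than the network itself. Its VC dimension has order $WH$, where $W$ counts parameters and $H$ counts mask bits. For dropout of weights this is $W^2$ already with two hidden layers. One formula for the fat-shattering dimension connects the two effects.

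---

Deep neural networks often have more parameters than training examples, and dropout is a standard way to keep them from overfitting. Whenever an example is presented, a random mask deletes units [HSK+12] or weights [WZZ+13].

Two explanations accompany the method. The first is that dropout lowers the complexity of the model. Gao and Zhou [GZ14] studied this through a Rademacher complexity in which each example carries one mask, and reported a reduction exponential in the depth. The second is that dropout combines exponentially many subnetworks with shared weights [HSK+12], which suggests a richer model. Choosing between them requires lower bounds, and an understanding of what happens between one mask and all masks.

In this paper we consider ReLU networks with $k$ hidden layers of width $m$ and $W\asymp m^2k$ parameters. Their VC dimension has order $V=Wk\ln m$. Elements are kept with probability $\rho$, under one of the three types of dropout in [GZ14]:

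| Type | Dropped | Survival probability $\lambda$ of a hidden-layer weight | Mask bits $H$ |
|---|---|---|---|
| I | units | $\rho^2$ | $\Theta(mk)$ |
| II | weights | $\rho$ | $\Theta(m^2k)$ |
| III | both | $\rho^3$ | $\Theta(m^2k)$ |

We call the average over all masks the *ensemble*, and prove

$$\text{Rademacher complexity with }T\text{ masks per example}\ \asymp\ \min\Big\{1,\sqrt{(\lambda+1/T)V/n}\Big\},\tag{1}$$

$$\text{VC dimension of the ensemble}\ \asymp\ WH,\tag{2}$$

$$\text{fat-shattering dimension of the ensemble at margin }\gamma\ \asymp\ \min\Big\{\frac{\lambda V}{\gamma^2},\ V+W\ln\frac1\gamma,\ WH\Big\}.\tag{3}$$

Each explanation is therefore right at its own scale. At constant margin, dropout multiplies capacity by $\lambda$. At margin $\sqrt\lambda$ the reduction has disappeared. At exponentially small margins capacity grows, by a factor of up to $m/\ln m$ for Type I and $m^2/\ln m$ for Types II and III.

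Eq. (2) holds for $2\le k\le m$ and every $\rho\in(0,1)$. Eqs. (1) and (3) hold for large $m$, $11\le k\le m$ and $\rho\ge m^{-1/20}$, with outputs clipped to $[-1,1]$. The constants are absolute, except that the lower bound in (3) loses a factor $\ln\frac1{\rho(1-\rho)}$ in the term $W\ln(1/\gamma)$.

### Related Work

Generalization bounds for dropout were given in [WZZ+13, McA13, GZ14] in terms of weight norms. The bounds stated in [GZ14] carry a factor $\rho^{(k+1)/2}$ or $\rho^{k+1}$. With norms held fixed, dropout also shrinks the output geometrically in $k$, so such a factor does not distinguish a smaller class from a smaller scale. Our classes are closed under rescaling of the weights. It is also remarked in [GZ14] that VC and fat-shattering dimensions do not detect dropout. By (2) and (3), they do when applied to the ensemble.

Arora et al. [ABMS21] observed that dropout does not control weight norms, and bounded the complexity of one-hidden-layer networks by the induced regularizer. Wei et al. [WKM20] varied the number of masks to separate the explicit and implicit effects of dropout. The ensemble is studied in [BS13, GG16]. Approximation by dropout networks is studied in [MPP+22, Yao26], and the latter uses VC bounds for individual thinned networks. We know of no earlier matching bounds for the quantities in (1)–(3).

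Without dropout, Bartlett et al. [BHLM19] proved the nearly tight VC bound $O(Wk\log W)$. Their counting argument gives $O(Wk\log(WT))$ for an average over $T$ masks. Lemma 1 below removes the depth from the coefficient of $\log T$, by combining their layerwise count with the general-position idea of Warren [War68]. The upper bound in (2) follows the method of Goldberg and Jerrum [GJ95]. The lower bounds in (1) and (3) use bit extraction [BMM98, BHLM19], protected by redundancy in the spirit of von Neumann [vN56].

Section 1 fixes notation. Section 2 proves the upper bounds. Section 3 gives matching lower bounds for shallow and deep networks, and Section 4 concludes.

## 1 Preliminaries

Let $\sigma(t)=\max\{t,0\}$, let $\odot$ be the entrywise product, and write $[n]=\{1,\dots,n\}$. For an input $\Psi_0=x\in\mathbb R^m$, the hidden activations are

$$\Psi_\ell=\sigma\big((\mathbf W_\ell\odot Q_\ell)(\Psi_{\ell-1}\odot P_{\ell-1})+\mathbf b_\ell\big)\in\mathbb R^m,\qquad \ell\in[k].$$

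The output $f(w,x,r)$ is one further unit of this form, without $\sigma$. The vector $w\in\mathbb R^W$ collects all weights and biases, so $W=km(m+1)+m+1$. Unlike [GZ14], we allow biases, and they are never dropped.

The mask $r$ collects the entries of all $P_\ell$ and $Q_\ell$. These are independent Bernoulli variables with parameters $p$ and $q$, respectively. Types I, II and III have $(p,q)=(\rho,1)$, $(1,\rho)$ and $(\rho,\rho)$. We put $\lambda=p^2q$. The number $H$ of random mask bits is $m(k+1)$ for Type I, $km^2+m$ for Type II, and their sum for Type III. The *signal* of a unit is its activation times its mask bit.

Since $f$ has no fixed scale, we use the clipped output $g=\max\{-1,\min\{1,f\}\}$ for scale-sensitive quantities. The ensembles are

$$\bar f(w,x)=\mathbb E_r f(w,x,r),\qquad \bar g(w,x)=\mathbb E_r\, g(w,x,r),$$

and $\bar{\mathcal F},\bar{\mathcal G}$ are the classes obtained as $w$ ranges over $\mathbb R^W$. With a logistic output, $\bar f$ is the logit of the normalized geometric mean of all subnetworks [BS13].

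The pseudo-dimension $\operatorname{Pdim}$ of a class is the largest $n$ for which there are points $x_i$ and levels $t_i$ such that its members $h$ realize all $2^n$ vectors $(\mathbb 1[h(x_i)>t_i])_i$. The VC dimension is the case $t_i=0$. For the fat-shattering dimension $\operatorname{fat}_\gamma$, we require for each $y\in\{\pm1\}^n$ a member with $y_i(h(x_i)-t_i)\ge\gamma$ for all $i$.

Throughout, $m\ge2$, $k\le m$ and $V=Wk\ln m$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Besides standard empirical-process inequalities, we use three published facts.

**Fact 1** [PR93]. Given $s\ge\omega$ polynomials of degree at most $\Delta\ge1$ on $\mathbb R^\omega$, the sets on which their sign vector in $\{-,0,+\}^s$ is constant have at most $(C\Delta s/\omega)^\omega$ connected components in total.

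**Fact 2** (Dudley's entropy bound, see [vdVW96]). A class of $[-1,1]$-valued functions with pseudo-dimension at most $d\ge1$ has Rademacher average at most $C\sqrt{d/n}$ on any $n$ points.

**Fact 3** [Spe85, LSV86]. For $A\in[-1,1]^{L\times S}$ and $b'\in[-1,1]^S$, some $b\in\{\pm1\}^S$ satisfies $\|A(b-b')\|_\infty\le C\sqrt L$.

We also use without comment that $n\le a\ln n+b$, with $a\ge1$, implies $n\le 2a\ln(2a)+2b$, and that $\ln W\le C\ln m$.

## 2 General Complexity Bounds

In this section $k\ge1$. Training for several epochs shows each example under several masks. We therefore extend the definition of [GZ14], which is the case $T=1$.

**Definition 1.** The worst-case dropout Rademacher complexity with $T$ masks per example is

$$\mathfrak R_{n,T}=\sup_{\mathcal D}\ \mathbb E\sup_w\frac1{nT}\sum_{i=1}^n\epsilon_i\sum_{t=1}^T g(w,x_i,r_{it}),$$

where the inputs $x_i\sim\mathcal D$, the masks $r_{it}$ and the uniform signs $\epsilon_i$ are independent.

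The *tests* of a pair $(x,r)$ are its $mk$ hidden pre-activations together with $f-1$ and $f+1$. Each test is a continuous function of the parameters. A *pattern* records which tests are positive. Once the pattern is fixed, $f$ and $g$ are polynomials of degree at most $k+1$ in the parameters.

**Lemma 1.** Fix $N$ pairs $(x_i,r_i)$, and let $\omega\ge1$ of the parameters vary. The number of joint patterns is at most $(N+1)^\omega m^{C\omega k}$.

The exponent of $N$ does not involve the depth.

**Proof:** Choose one parameter vector for each pattern. Let $\eta>0$ be smaller than every positive value of a test at these vectors. Give each test $u$ its own level $\eta_u\in(0,\eta)$. A pattern is then encoded by the signs $s_u\in\{\pm1\}$ of $u-\eta_u$ at its chosen vector.

At every point, a test agrees with one of finitely many polynomials. The image of $\mathbb R^\omega$ under $\omega+1$ polynomials has measure zero. We can therefore choose the levels so that no point satisfies more than $\omega$ of the equations $u=\eta_u$.

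Fix a pattern, and consider the nonempty closed set

$$K=\{\theta\in\mathbb R^\omega: s_u(u(\theta)-\eta_u)\ge0\text{ for all }u\}.$$

Take $\theta^*\in K$ whose set $J$ of tight constraints is as large as possible. Let $I$ be the set of at most $\omega$ pairs to which these tests belong. Consider the set on which $u-\eta_u$ has the same sign in $\{-,0,+\}$ as at $\theta^*$, for every test $u$ of a pair in $I$. Let $Z$ be its connected component containing $\theta^*$.

All of $J$ is tight on $Z$. By maximality, every other constraint is strict on $Z\cap K$. Hence $Z\cap K$ is both open and closed in $Z$, and so $Z\subseteq K$. It follows that $(I,Z)$ determines $J$ and all $s_u$ with $u\notin J$. Thus at most $2^\omega$ patterns give the same $(I,Z)$.

There are at most $(N+1)^\omega$ choices of $I$. For fixed $I$, reveal the signs of both $u$ and $u-\eta_u$, one layer at a time. Given the earlier signs, the next layer contributes at most $2m\omega$ polynomials of degree at most $k+1$. By Fact 1, there are at most $m^{C\omega k}$ complete sign vectors. Each is realized on a set defined by sign conditions on at most $2(mk+2)\omega$ such polynomials, and this set has at most $m^{C\omega}$ components. Different sets $Z$ are disjoint, and each contains one of these components. Multiplying the bounds proves the lemma. $\square$

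**Lemma 2.** Fix $n$ inputs $x_i$, levels $t_i$, and $T$ masks for each input. If $\omega$ parameters vary, then the vector

$$\Big(\mathbb 1\Big[\tfrac1T\textstyle\sum_t g(w,x_i,r_{it})>t_i\Big]\Big)_{i\in[n]}$$

takes at most $(nT)^{C\omega}m^{C\omega k}$ values. In particular, averages over $T$ masks have pseudo-dimension at most $C\omega(k\ln m+\ln T)$, even if the masks are regarded as part of the input.

**Proof:** Apply Lemma 1 with $N=nT$. On each pattern the $n$ averages are polynomials, and by Fact 1 they give at most $(Ckn)^\omega$ vectors. Comparing the product with $2^n$ gives the second claim. $\square$

For a loss $\ell$, write $R(w)=\mathbb E\,\ell(g(w,x,r),y)$ and $\hat R(w)=\frac1{nT}\sum_{i,t}\ell(g(w,x_i,r_{it}),y_i)$.

**Theorem 1.** If $pqm\ge1$, then $\mathfrak R_{n,T}\le C\sqrt{(\lambda+1/T)V/n}$. Moreover, let $\ell$ take values in $[0,1]$ and be 1-Lipschitz in its first argument. With probability at least $1-\delta$, every $w$ satisfies

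$$R(w)\le\hat R(w)+C\sqrt{(\lambda+1/T)V/n}+\sqrt{\ln(1/\delta)/(2n)}.$$

**Proof:** Under a fixed mask, the output depends only on the kept weights between kept units and on the biases of kept units. Their number $W_r$ satisfies

$$\mathbb EW_r=\lambda m^2k+pmk+pqm+1\le4\lambda m^2k.$$

As in [WZZ+13], we move the expectation over masks outside the supremum. Lemma 2 with $T=1$ and Fact 2 give, for any inputs,

$$\mathbb E_\epsilon\sup_w\frac1n\sum_i\epsilon_i\bar g(w,x_i)\le\mathbb E_r\mathbb E_\epsilon\sup_w\frac1n\sum_i\epsilon_i g(w,x_i,r)\le C\,\mathbb E_r\sqrt{\frac{W_rk\ln m}n}\le C\sqrt{\frac{\lambda V}n}.\tag{4}$$

Given the inputs and signs, the $nT$ terms $\epsilon_i(g(w,x_i,r_{it})-\bar g(w,x_i))$ are independent and centered. Symmetrization bounds the expected supremum of their average by

$$2\,\mathbb E\sup_w\frac1{nT}\sum_{i,t}\epsilon_{it}\,g(w,x_i,r_{it})\le C\sqrt{\frac V{nT}},\tag{5}$$

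where we used Lemma 2 with $\omega=W$ and one mask per point. Adding (4) and (5) proves the first claim.

For the second, split $R-\hat R$ at $\frac1n\sum_i\mathbb E_r\ell(g(w,x_i,r),y_i)$ and symmetrize both parts. The contraction inequality removes $\ell$ in the second expression of (4) and in (5). McDiarmid's inequality, applied to the $n$ examples with their masks, completes the proof. $\square$

**Theorem 2.** Both $\bar{\mathcal F}$ and $\bar{\mathcal G}$ have pseudo-dimension at most $CWH$. If $pqm\ge1$ and $0<\gamma\le1$, then

$$\operatorname{fat}_\gamma(\bar{\mathcal G})\le C\min\{\lambda V/\gamma^2,\ V+W\ln(1/\gamma),\ WH\}.$$

**Proof:** Fix $n$ inputs. A choice of input, mask and set of active hidden units turns each test into a polynomial. This gives at most $n(mk+2)2^{H+mk}\le n2^{CH}$ polynomials, whose signs determine the patterns of all inputs under all masks. Once these signs are fixed, $\bar f$ and $\bar g$ are polynomials at each input. Two applications of Fact 1 show that shattering requires $2^n\le(n2^H)^{CW}$. Hence $n\le CWH$.

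Now let $n$ points be shattered with margin $\gamma$. The left side of (4) is at least $\gamma$, so $n\le C\lambda V/\gamma^2$.

Finally, draw $T=\lceil2\gamma^{-2}\ln(4n)\rceil$ masks. Consider any one of the $2^n$ shattering networks. By Hoeffding's inequality, with probability at least $1/2$ its average over these masks differs from $\bar g$ by less than $\gamma$ at all $n$ points. Some choice of masks therefore preserves at least half of the labelings. Lemma 2 gives $2^{n-1}\le(nT)^{CW}m^{CWk}$, and so $n\le C(V+W\ln(1/\gamma))$. $\square$

## 3 Tight Bounds for Different Types of Network

In the constructions below, every weight and bias that is not mentioned is zero.

### 3.1 Shallow Network without Hidden Layer

For weights $v$ and bias $b$, the ensemble is $pq\langle v,x\rangle+b$. Its VC dimension is $m+1$, exactly as without dropout.

### 3.2 Shallow Network with One Hidden Layer

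Without dropout, the VC dimension for $k=1$ is $O(m^2\ln m)$. Averaging already increases it.

**Theorem 3.** Let $k=1$, $m\ge3$ and $0<\rho<1$. For all three types of dropout, $\operatorname{VC}(\bar{\mathcal F})\asymp m^3$.

The reason is that averaging over masks lets three units decide an instance of Subset Sum.

**Proof:** At a given input, each hidden pre-activation is one of $2^m$ affine functions of the parameters, whatever the mask. When the signs of these $nm2^m$ functions are fixed, $\bar f$ is a quadratic polynomial at each of $n$ inputs. By Fact 1, shattering requires $2^n\le(n2^m)^{CW}$, so $n\le Cm^3$.

For the lower bound, let $a=\lfloor m/3\rfloor$ and $M=2^a$. Use three input blocks $x,x',z\in\mathbb R^a$. Given integers $0\le v_{ij}<M$, take for each $j\in[a]$ and $e\in\{-1,0,1\}$ a hidden unit with pre-activation

$$\sum_i(M+v_{ij})x_i+Mx'_j-\sum_{l=0}^{a-1}z_l-2M+e.$$

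The three units with index $j$ have output weights $1,-2,1$.

For $i,j\in[a]$ and $0\le b<a$, let $x$ and $x'$ be the $i$th and $j$th basis vectors. Put $z_b=0$ and $z_l=2^l$ for $l\ne b$. A unit is zero unless it has index $j$ and receives both $x_i$ and $x'_j$. For integers $t$,

$$\sigma(t+1)-2\sigma(t)+\sigma(t-1)=\mathbb 1[t=0].\tag{6}$$

By linearity of expectation,

$$\bar f=(pq)^3\,\Pr\Big[\sum_{l\ne b}\xi_l2^l=v_{ij}\Big],$$

where the $\xi_l$ are independent Bernoulli variables with parameter $pq\in(0,1)$. This is positive exactly when bit $b$ of $v_{ij}$ is zero. The $a^3$ inputs are therefore shattered. $\square$

### 3.3 Deep Network with $k$ Hidden Layers

We now state the main results. Write $\kappa=\ln\frac1{\rho(1-\rho)}$.

**Theorem 4.** Let $m\ge7$, $2\le k\le m$ and $0<\rho<1$. Then

$$\operatorname{VC}(\bar{\mathcal F})\asymp\operatorname{VC}(\bar{\mathcal G})\asymp WH.$$

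This has order $m^3k^2$ for Type I, and $m^4k^2\asymp W^2$ for Types II and III.

The constants do not depend on $\rho$, so any positive dropout rate causes the full increase.

**Theorem 5.** Let $m$ exceed an absolute constant, $11\le k\le m$ and $m^{-1/20}\le\rho\le1$. For all $n,T\ge1$,

$$\mathfrak R_{n,T}\asymp\min\Big\{1,\sqrt{(\lambda+1/T)V/n}\Big\}.$$

The worst case of $\mathbb E\sup_w(R(w)-\hat R(w))$, over distributions and the losses of Theorem 1, has the same order.

Up to $T=1/\lambda$, a new mask on an old example is thus worth as much as a new example, within a constant factor. Further masks do not change the order. The threshold is $\rho^{-2}$, $\rho^{-1}$ and $\rho^{-3}$ for the three types, at every depth covered by the theorem.

**Theorem 6.** Under the assumptions of Theorem 5, let $\rho<1$ and $0<\gamma\le1/200$. Then

$$\operatorname{fat}_\gamma(\bar{\mathcal G})\ge c\min\Big\{\frac{\lambda V}{\gamma^2},\ V+\frac W\kappa\ln\frac1\gamma,\ WH\Big\}.$$

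Together with Theorem 2 this gives (3). The proofs rest on two constructions. The first lets the ensemble read $cH$ bits from each of $cW$ weights.

**Lemma 3.** Under the assumptions of Theorem 4, there is an integer $h_0\ge\max\{1,cH\}$ with the following property. For each $h\in[h_0]$ there is a set of at least $cWh$ inputs such that, for any subset of it, some network has

$$\bar f=\bar g\ge2e^{-C\kappa(h+k)}\ \text{ on the subset},\qquad \bar f=\bar g=0\ \text{ on its complement}.$$

**Proof:** Put $a=\lfloor(m-1)/6\rfloor$, $L=\min\{a,k-1\}$ and $M=4^{h+2}$. Let $h_0=a(k-1)$ for Type I, and $h_0=a^2(k-1)$ otherwise. The inputs are indexed by $(\ell,i,j,b)$ with $\ell\in[L]$, $i,j\in[a]$ and $0\le b<h$. There are $La^2h\ge cWh$ of them. Store a subset in the numbers

$$v_{\ell ij}=4^{h+1}+\sum_{b<h}v_{\ell ijb}4^b,$$

where $v_{\ell ijb}$ is 0 for members of the subset and 1 otherwise. The network has four parts.

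*Selectors.* Three input blocks of length $a$ hold the basis vectors with indices $i$, $j$ and $\ell$. Each coordinate is copied forward by a chain of single units with weight 1. In any layer, denote the three blocks by $x,x',x''$.

*Tables.* Hidden layer $\ell\in[L]$ has $a$ table units. In terms of the selectors of the previous layer, the $j$th has pre-activation

$$\sum_i(M+v_{\ell ij})x_i+Mx'_j+Mx''_\ell-3M.$$

Only the addressed table unit can be nonzero. It equals $v_{\ell ij}$ if its three selectors arrive, and zero otherwise.

*Noise.* Each of the layers $1,\dots,k-1$ has $a$ noise units. For Type I, the numbers $4^0,\dots,4^{h-1}$ are the biases of distinct noise units. For Types II and III, they are the weights of distinct edges into the noise units, coming from $a$ constant units in the previous layer. A constant unit is an input coordinate equal to 1 or a hidden unit with bias 1.

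*Accumulator.* One input coordinate holds $4^h+4^b$ and serves as the first accumulator. In each of the layers $1,\dots,k-1$, one unit adds the accumulator, table units and noise units of the previous layer. Layer $k$ has three units with these incoming weights. Their biases are $-K+1$, $-K$ and $-K-1$, where $K=\sum_{l=0}^{h+1}4^l$, and their output weights are $4^{-h-3}(1,-2,1)$.

Each layer uses at most $6a+1\le m$ units. The sum received by a unit of layer $k$ has the form

$$\Sigma=\xi(4^h+4^b)+\xi'v_{\ell ij}+\sum_{l<h}\xi_l4^l,\qquad \xi,\xi',\xi_l\in\{0,1\},$$

and its law is the same for the three units. No carries occur in base 4, so $\Sigma<4^{h+2}$ and $|f|\le1$ under every mask. By (6),

$$\bar f=\bar g=pq\,4^{-h-3}\Pr[\Sigma=K].$$

Comparing digits, $\Sigma=K$ holds exactly when $\xi=\xi'=1$ and $\xi_l=1-v_{\ell ijl}-\mathbb 1[l=b]$ for all $l<h$. This is impossible if $v_{\ell ijb}=1$.

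If $v_{\ell ijb}=0$, we can force it by prescribing $C(h+k)$ mask bits. Keep the three selector chains, the addressed table unit, the accumulator chain and the edges between them. Set each $\xi_l$ through the mask bit of the unit or edge holding $4^l$, and keep the rest of its path. These prescriptions are consistent and have probability at least $e^{-C\kappa(h+k)}$. $\square$

**Proof of Theorem 4:** Combine Theorem 2 with Lemma 3 for $h=h_0$. $\square$

The second construction is a memory that works under almost every mask. The input chooses a block of about $1/\lambda$ weights, and the mask chooses which weight of the block is read.

**Lemma 4.** Under the assumptions of Theorem 5, there are integers $S,N$ and a number $\beta$ with

$$\frac1{4\lambda}\le S\le\frac1\lambda,\qquad NS\asymp V,\qquad \frac\lambda{e^2}\le\beta\le\lambda,$$

such that for every $L\in[S]$ and $A\in\{\pm1\}^{L\times S}$ there exist

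- inputs $x_{\nu l}$ for $\nu\in[N]$ and $l\in[L]$,
- functions $J_\nu(r)\in\{0,\dots,S\}$ with $\Pr[J_\nu=\mu]=\beta$ for each $\mu\in[S]$,
- a set $G$ of masks with probability at least $1-1/m$,

with the following property. For every $b\in\{\pm1\}^{N\times S}$, some $w_b$ satisfies

$$g(w_b,x_{\nu l},r)=\sum_{\mu=1}^S\mathbb 1[J_\nu(r)=\mu]\,A_{l\mu}b_{\nu\mu}\qquad\text{for all }\nu,l\text{ and }r\in G.\tag{7}$$

For $\rho=1$ this confirms that the VC dimension without dropout has order $V$.

**Proof:** Put

$$S_1=\lfloor1/(pq)\rfloor,\quad S_2=\lfloor1/p\rfloor,\quad S=S_1S_2,$$

$$\tau=\lfloor0.1\log_2m\rfloor,\quad B=S2^\tau,\quad s=\lceil m^{0.36}\rceil,\quad D=\lfloor(k-5)/6\rfloor.$$

Then $S\le m^{0.15}$, $B\le m^{0.25}$ and $D\asymp k$.

All weights and activations will be integers. An *inhibiting* edge has weight $-M$. We choose $M$ layer by layer to exceed the total positive input, including the bias, that a unit can receive for any of the finitely many inputs, arrays $b$ and masks. One nonzero signal arriving over an inhibiting edge therefore sets the activation to zero.

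*Lines.* A line has $s$ units in each layer, and each of them sums the units of the line in the previous layer. The line is *on* in a layer if all its activations are positive, and *off* if all are zero.

The input encodes an address of $O(\ln m)$ bits. Each bit has two lines, one for each value. The line for the actual value starts with all entries 1, and the other with all entries 0. All remaining input coordinates are zero. A unit is *keyed* to given values of some address fields if it is inhibited by all lines that contradict these values.

*Tables.* For $0\le t<D$, table $t$ has $\lfloor m/(2S_1)\rfloor$ groups of $S_1$ row units in layer $3t+1$. It has $\lfloor m/(2S_2)\rfloor$ groups of $S_2$ column units in layer $3t+2$. Each of these units is keyed to its table and group, and row units have bias 1. A row group and a column group of the same table form a *block*. We number the $S$ edges of each block by $\mu\in[S]$.

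An index $\nu$ consists of a block, a position $0\le d<D$ and a number $u\in[\tau]$. Thus $NS\asymp D^2m^2\tau\asymp V$. The address in $x_{\nu l}$ is $(\nu,l)$.

Identify the digits $\{0,\dots,B-1\}$ with $[S]\times\{\pm1\}^\tau$. Edge $\mu$ of a block gets the weight

$$v=1+B^D+\sum_{d<D}a_dB^d,\qquad a_d=\big(\mu,\ (b_{(\mathrm{block},d,u),\mu})_{u\in[\tau]}\big).$$

Hence $B^D<v\le2B^D$. For a digit $a=(\mu,\zeta)$, define $\phi_{lu}(a)=A_{l\mu}\zeta_u$.

Call an edge *live* if it and both its endpoints are kept. Let $J_\nu=\mu$ if $\mu$ is the only live edge of the block, and $J_\nu=0$ if there are none or several. By symmetry, $\beta=\Pr[J_\nu=\mu]$ does not depend on $\mu$. It suffices that edge $\mu$ is live, the other columns are dropped, and no other row reaches its column. Therefore

$$\lambda\ge\beta\ge\lambda(1-p)^{S_2-1}(1-pq)^{S_1-1}\ge\lambda/e^2.$$

For each table, $s$ *detectors* in layer $3t+3$ sum all its columns and have bias $-2B^D$. They feed every unit of a *collision line* with weight 1.

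*Register.* Stage $t$, for $0\le t\le2D$, starts from register units $z_1,\dots,z_s$ in layer $3t$. If $t<D$, let $a$ take only the value 0 and put $\Delta=0$. Otherwise the stage reads position $d=2D-t$. Then $a$ ranges over all digits and $\Delta=B^d$. Order the pairs $(a,i)$ by decreasing $a$, breaking ties by increasing $i$. For $i,j\in[s]$, the next three layers contain the units

$$X_{aij}=\sigma(z_i-a\Delta),\qquad Y_{aij}=\sigma\Big(X_{aij}-M\sum_{(a',i')\prec(a,i)}\sum_{j'}X_{a'i'j'}\Big),\qquad z'_j=\sigma\Big(\sum_{a,i}Y_{aij}\Big).$$

These formulas specify the weights before masking. The units $z'_j$ form the next register. If $t<D$, each $z'_j$ also receives every column of table $t$ with weight 1.

*Output.* In the stage reading position $d<D$, layer $3t+3$ has a *flag* for each $u\in[\tau]$, $l\in[L]$, $y\in\{\pm1\}$ and $j\in[s]$. The flag is keyed to $(d,u,l)$, and sums $Y_{aij}$ over all $i$ and all $a$ with $\phi_{lu}(a)=y$. It feeds every unit of *answer line* $y$ with weight 1. The last flags reach the answer lines in layer $6D+4\le k-1$.

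For each $y$, layer $k$ has $s$ units that sum answer line $y$ and are inhibited by the collision line. Their output weight is $y$.

A layer contains at most $m/2$ table units and $O(Bs^2+L\tau s+s\ln m)=o(m)$ other units, so the network fits.

*The set $G$.* Consider the following families of routes. Each family has $s$ routes, indexed by $j$.

1. From unit $j$ of a line, or of a group in layer $k$, to a given unit of the next layer.
2. From a given column to $z'_j$.
3. From one or two given columns, through detector $j$, to a given unit of the collision line.
4. From a given $z_i$, through $X_{aij}$, to a given unit $Y$ that it inhibits.
5. From a given $z_i$, through $X_{aij}$ and $Y_{aij}$, to $z'_j$.
6. From a given $z_i$, through $X_{aij}$, $Y_{aij}$ and flag $(u,l,y,j)$, to a given unit of answer line $y$.

A route is kept if its edges and its units indexed by $j$ are kept. Within a family, the routes use disjoint sets of at most seven mask bits. There are at most $m^C$ families, and they do not depend on $b$ or on the address. Let $G$ be the event that every family has a kept route. Then

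$$\Pr[G^c]\le m^C(1-\rho^7)^s\le m^Ce^{-m^{0.01}}\le1/m.$$

*Verification.* Fix $r\in G$. By family 1, a line that is on stays on, and every unit keyed to a wrong address is zero. Correctly keyed units receive no inhibition from the address lines. Hence only live edges of the addressed block contribute to column signals.

If no edge is live, all registers and flags are zero, and $f=0$. If several are live, then one or two columns have total signal above $2B^D$. Family 3 turns the collision line on, and again $f=0$.

Suppose that exactly one edge $\mu$ is live, with weight $v$. All detectors are zero. Say that a register *holds* $v$ if its signals lie in $\{0,v\}$ and at least one equals $v$. Registers before the addressed table are zero. By family 2, the register after it holds $v$.

Let a stage start from a register holding some $v\ge1$, and let $i$ be the first index with signal $v$. Let $a$ be the largest allowed value with $v-a\Delta\ge1$. All $X$ and $Y$ units preceding $(a,i)$ are zero. By family 4, all $Y$ units following $(a,i)$ are inhibited. The units $Y_{aij}$ equal $0$ or $v-a\Delta$. By family 5, the next register holds $v-a\Delta$.

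Thus the remaining stages with $t<D$ preserve $v$, and the later stages remove the digits of $v-1$ from the top. In the stage reading position $d$, only units $Y_{a_dij}$ can be nonzero. At the addressed position, family 6 turns on answer line $y=\phi_{lu}(a_d)=A_{l\mu}b_{\nu\mu}$, while the other answer line stays off. By family 1, $yf\ge1$. So $g=y$, which proves (7). $\square$

**Proof of Theorem 5:** The upper bounds follow from Theorem 1 and its proof. For the lower bound, apply Lemma 4 with $L=1$ and $A=(1,\dots,1)$. Let $\mathcal D$ be uniform on the $N$ inputs, and write $g^*_b$ for the right side of (7).

Assume first that $n\ge n_0=\lceil N\max\{1,1/(\beta T)\}\rceil$. Each $b_{\nu\mu}$ can be optimized separately. The complexity of the class $\{g_b^*\}$ is therefore

$$\frac{NS}{nT}\,\mathbb E|Z|,\qquad Z=\sum_{i=1}^n\epsilon_iU_i,$$

where the $U_i$ are independent, and each is $\operatorname{Bin}(T,\beta)$ with probability $1/N$ and zero otherwise. With $\alpha=\beta T$,

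$$\mathbb EU_i^2\ge\max\{\alpha,\alpha^2\}/N,\qquad \mathbb EU_i^4\le15\max\{\alpha,\alpha^4\}/N\le15n(\mathbb EU_i^2)^2.$$

Hence $\mathbb EZ^4\le18(\mathbb EZ^2)^2$, and Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2/18)^{1/2}$. Since $\beta S\ge1/30$, the complexity of $\{g^*_b\}$ is at least

$$\sqrt{\frac{NS\cdot\beta S\cdot\max\{1/T,\beta\}}{18n}}\ge c\sqrt{\frac{(\lambda+1/T)V}n}.\tag{8}$$

It remains to account for masks outside $G$. Let $F_i$ be the fraction of such masks for example $i$. Then

$$\mathbb EF_i^2\le m^{-2}+(mT)^{-1}\le(\lambda+1/T)/m.$$

On example $i$, the averages of $g^*_b$ and $g(w_b,\cdot)$ differ by at most $2F_i$. By Massart's finite class lemma, the $2^{NS}$ differences have complexity at most $C\sqrt{NS\,\mathbb EF_1^2/n}$. This is $O(m^{-1/2})$ times the right side of (8), and can be subtracted.

For a fixed distribution, the complexity is nonincreasing in $n$, by averaging over subsamples. Since $n_0\asymp(\lambda+1/T)V$, it is at least $c$ for $n<n_0$.

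Finally, take independent uniform labels $y\in\{\pm1\}$ and $\ell(g,y)=(1-yg)/2$. Then $R\equiv1/2$, and $\mathbb E\sup_w(R-\hat R)$ is half the complexity just bounded. $\square$

For Theorem 6, many labels must share the same memory cells. The next lemma combines Kashin's embedding [Kas77] with Fact 3.

**Lemma 5.** There is $c_1>0$ such that, if $L=1$ or $L\le c_1S$, some $A\in\{\pm1\}^{L\times S}$ has the following property. For every $y\in\{\pm1\}^L$ there is $b\in\{\pm1\}^S$ with $y_l(Ab)_l\ge S/(4\sqrt L)$ for all $l$.

**Proof:** The case $L=1$ is immediate. Otherwise, choose independent uniform columns $A_\mu$. For a unit vector $t$, Khintchine's inequality gives $\mathbb E|\langle A_\mu,t\rangle|\ge1/\sqrt2$. Symmetrization and contraction give

$$\mathbb E\sup_{\|t\|_2=1}\Big(\mathbb E|\langle A_1,t\rangle|-\frac1S\sum_\mu|\langle A_\mu,t\rangle|\Big)\le2\sqrt{L/S}.$$

If $L\le S/100$, some $A$ therefore satisfies $\|A^\top t\|_1\ge S\|t\|_2/2$ for all $t$. The left side is the support function of $A[-1,1]^S$, so this set contains the Euclidean ball of radius $S/2$. In particular, $Ab'=Sy/(2\sqrt L)$ for some $b'\in[-1,1]^S$. Round $b'$ by Fact 3. The error $C\sqrt L$ is at most $S/(4\sqrt L)$ when $c_1$ is small enough. $\square$

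**Proof of Theorem 6:** Let $L=\max\{1,\lfloor\min\{c_1S,(200\gamma)^{-2}\}\rfloor\}$, and use the matrix of Lemma 5 in Lemma 4. By (7),

$$\Big|\bar g(w_b,x_{\nu l})-\beta\sum_\mu A_{l\mu}b_{\nu\mu}\Big|\le\frac2m.$$

Choose each row of $b$ by Lemma 5. The $NL$ inputs are then shattered with margin

$$\frac{\beta S}{4\sqrt L}-\frac2m\ge\frac1{120\sqrt L}-\frac2m\ge\frac1{200\sqrt L}\ge\gamma.$$

Hence

$$\operatorname{fat}_\gamma(\bar{\mathcal G})\ge c\min\{\lambda V/\gamma^2,\ V\}.\tag{9}$$

If $\ln(1/\gamma)\le C'\kappa k$, for a sufficiently large absolute constant $C'$, then $W\ln(1/\gamma)/\kappa=O(V)$ and (9) suffices. Otherwise, Lemma 3 applies with $h\asymp\min\{\ln(1/\gamma)/\kappa,H\}$ and all levels equal to $\gamma$. It gives

$$\operatorname{fat}_\gamma(\bar{\mathcal G})\ge c\min\{W\ln(1/\gamma)/\kappa,\ WH\}.\tag{10}$$

Averaging (9) and (10) proves the theorem. $\square$

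The same results describe Monte Carlo dropout [GG16], which predicts by averaging over sampled masks.

**Corollary 1.** Under the assumptions of Theorem 5, let $\rho<1$. Draw $T$ masks once, and let $\mathcal G_T$ be the class of averages of $g$ over them. If $T\le m^k$, then $\operatorname{Pdim}(\mathcal G_T)\le CV$. If $T\ge m^k$, then with probability at least $1-e^{-m}$,

$$cW\min\{\kappa^{-1}\ln T,\,H\}\le\operatorname{Pdim}(\mathcal G_T)\le CW\min\{\ln T,\,H\}.$$

For fixed $\rho$, reaching the capacity of the full ensemble thus takes $2^{\Theta(H)}$ masks.

**Proof:** The upper bounds follow from Lemma 2 and the first part of the proof of Theorem 2, which applies to any distribution of masks. For the lower bound, apply Theorem 6 with $\gamma=T^{-1/8}$. The shattered set has the required size $n$, and $n\le CWH\le Cm^6$. By Hoeffding's inequality, the sampled masks preserve all $2^n$ labelings except with probability $2n2^n\exp(-T^{3/4}/2)$. This is at most $e^{-m}$, because $T^{3/4}\ge m^8$. $\square$

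## 4 Conclusion

We determined the worst-case capacity of deep ReLU networks under dropout, from one mask per example to the full ensemble. In the range considered, dropout reduces the Rademacher complexity by a factor of order $\sqrt{\lambda+1/T}$, independently of depth. The ensemble has VC dimension of order $WH$, far above that of the underlying network, and (3) shows at which margins each effect prevails.

The lower bounds use biases and very large weights, and we do not claim that gradient descent finds these networks. It remains open to remove the factor $\kappa$ from Theorem 6, and to extend Theorems 5 and 6 to fewer than eleven hidden layers and to smaller keep probabilities. Smooth activations such as tanh would need a different counting argument.
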